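# Source Diversity Is Not Dimension-Free: Offline General-Sum Markov Games with Perturbed Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Xiong, Shen and Yang (2023) showed that an MDP or a two-player zero-sum Markov game can be learned from randomly perturbed copies of it. The number of copies they need is only logarithmic in the size of the task. This work proves that the guarantee does not extend to general-sum games, even with unlimited data from every source. Consider $n$ players, $A$ actions per player, $S$ states and horizon $H$.

First, under collective unilateral coverage, $\Theta(H^3(S+n\log A)/\varepsilon^2)$ covering sources are necessary and sufficient, up to an additive logarithm inside the parentheses. The linear dependence on $S$ appears already with two players and two actions.

Second, even if every source game is disclosed in full, a constant-accuracy Nash equilibrium of a normal-form game requires $\Theta(n\log A)$ sources. A coarse correlated equilibrium requires only $O(\log(nA))$. This exponential separation is purely statistical.

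Finally, the second obstacle comes from correlation within a source. If perturbations are independent across joint actions, one source suffices when there are many players.

## 1 Introduction

Offline data often come from several environments that resemble a target task without being equal to it. Shi et al. (2023) model these environments as random perturbations whose mean is the target. They distinguish the number of samples from the number of sources, which they call *source diversity*. More samples cannot compensate for too few sources.

Their requirement on source diversity is mild. For MDPs and two-player zero-sum Markov games (MGs), $\tilde O(H^4/\varepsilon^2)$ covering sources suffice, and the numbers of states and actions enter only through a logarithm. Their lower bound is $\Omega(H^2/\varepsilon^2)$. This matters because an additional hospital or market is usually much harder to obtain than an additional trajectory. Most multi-agent tasks are not zero-sum, which leads to the following question:

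> *Do logarithmically many perturbed sources suffice to learn an equilibrium of a general-sum game?*

**Challenges.** A lower bound on source diversity must survive unlimited sampling from each source. One source can then reveal a number for every state and joint action, so counting unknown parameters proves nothing. Query lower bounds do not apply either, because the learner may read every payoff. Planting a single hidden equilibrium also does not suffice: the rest of the game may have other equilibria, and the learner is free to return one of those.

**Table 1.** Source diversity at accuracy $\varepsilon$ and constant confidence. Additive $\log(HA)$ terms are omitted in the second row.

| Goal | Access | Number of sources | Reference |
|---|---|---|---|
| Two-player zero-sum NE | Unilateral coverage | $\tilde O(H^4/\varepsilon^2)$ | Shi et al. (2023) |
| General-sum NE or CCE | Unilateral coverage | $\Theta(H^3(S+n\log A)/\varepsilon^2)$ | Theorems 3.1, 5.1 |
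| General-sum NE | Full | $\Omega(H^2n\log A/\varepsilon)$ for $S>2^n$; $O(H^3\log(SHA^n)/\varepsilon^2)$ | Theorems 3.2, 5.2 |
| General-sum CCE | Full | $O(H^3\log(nSHA)/\varepsilon^2)$ | Theorem 5.2 |
| General-sum NE, independent perturbations | Full | One, if $n\ge\tilde\Omega(H^2/\varepsilon)$ | Theorem 6.1 |

**Contributions.** The answer is negative, for two separate reasons.

- **Equilibrium selection costs $S$ sources.** Under the coverage condition of Shi et al., the minimax source diversity is linear in $S$ and in $n\log A$. This holds for both Nash equilibria (NE) and coarse correlated equilibria (CCE).
- **Nash equilibria cost $n\log A$ sources under any coverage.** The bound holds for computationally unbounded learners that see every source completely. It is tight at constant accuracy.
- **Each ingredient of the second bound is needed.** With full access, the linear dependence on $n$ disappears if the goal is relaxed to a CCE. It also disappears if perturbations are independent across joint actions.

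To our knowledge, these are the first lower bounds on source diversity that grow polynomially with the number of states or players.

**Related Works.** Unilateral coverage was identified by Cui and Du (2022a) and Zhong et al. (2022). Cui and Du (2022b) and Zhang et al. (2023) treat general-sum games by minimizing an upper confidence bound on the equilibrium gap, and Algorithm 1 follows that idea. The general-sum bonus of Cui and Du (2022b) has an extra factor $S$, which comes from a covering argument. Theorem 3.1 shows that such a factor is unavoidable in the number of sources. Its proof borrows paired states from reward-free lower bounds (Jin et al., 2020) and a waiting state from episodic lower bounds (Domingues et al., 2021).

For $H=1$, full access is the model of simulation-based games in Areyan Viqueira et al. (2019). Their uniform convergence bound gives $O(n\log A/\varepsilon^2)$ sampled games for approximating all equilibria. Theorem 3.2 shows that the factor $n\log A$ is needed even to find one.

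Exponential *query* lower bounds for fixed points and NE are due to Hirsch et al. (1989), Babichenko (2016), Chen et al. (2017) and Rubinstein (2016). Approximate correlated equilibria need few queries (Goldberg and Roth, 2016). We use the hidden path with a reversed outer flow from Hirsch et al., and its encoding by an error-correcting code from Rubinstein. Representing a mixed action by a population is also standard (Azrieli and Shmaya, 2013). The new ingredient is an unbiased perturbation that hides the end of the path from a learner who reads everything.

Our CCE algorithm adapts stagewise no-regret learning, as in Li et al. (2022). Its analysis uses exponential Bellman recursions, familiar from risk-sensitive RL (Fei et al., 2021).

## 2 Problem Formulation

### 2.1 Preliminaries of Markov Games

An MG $\mathcal G=(H,\mathcal S,\mathcal A,\mathbb P,r)$ has $n\ge2$ players, $S$ states and a fixed initial state $s_1$. The joint action space is $\mathcal A=\{0,\dots,A-1\}^n$ with $A\ge2$. At step $h$, player $i$ receives $r^i_h(s,a)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot|s,a)$.

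Policies are Markov throughout, as in Shi et al. (2023). A joint policy $\pi$ specifies distributions $\pi_h(\cdot|s)$ over $\mathcal A$, and $V_i^\pi$ is player $i$'s expected return from $s_1$. In a *unilateral deviation* $\pi_i'\times\pi_{-i}$, player $i$ follows $\pi'_i$ and the others follow their joint marginal under $\pi$.

### 2.2 Learning Goal

Define
$$\mathrm{Gap}(\pi;\mathcal G):=\max_i\max_{\pi_i'}\big(V_i^{\pi_i'\times\pi_{-i}}-V_i^\pi\big)_+ .$$
A policy with gap at most $\varepsilon$ is an $\varepsilon$-CCE. It is an $\varepsilon$-NE if, in addition, every $\pi_h(\cdot|s)$ is a product distribution.

### 2.3 Data Sources and the Task–Source Relationship

There are $L$ source games $\mathcal G_l=(H,\mathcal S,\mathcal A,\mathbb P_l,r_l)$. We keep the model of Shi et al.

**Assumption 2.1.** The pairs $(r_{h,l},\mathbb P_{h,l})$ are independent over $(h,l)$. For each $h$ they have a common unknown law $g_h$, whose mean is $(r_h,\mathbb P_h)$.

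Entries that belong to the same source and step may be dependent.

### 2.4 Collections of Datasets

**Collective unilateral coverage.** Source $l$ supplies $K$ trajectories. They are generated by a product behavior policy and an initial distribution, both fixed before the sources are drawn. The source *covers* $(s,a,h)$ if its trajectories visit this tuple with positive probability.

Fix an NE $\pi^*$ of the target, unknown to the learner. Let $\mathcal U$ be the set of tuples that some unilateral deviation from $\pi^*$ can visit in the target. We say that coverage holds at level $L^\dagger$ if every tuple in $\mathcal U$ is covered by at least $L^\dagger$ sources.

**Full access.** The learner is given $\mathcal G_1,\dots,\mathcal G_L$ exactly. It can then simulate any data collection scheme, so a lower bound under full access applies to all such schemes.

**Miscellaneous.** The letter $c$ denotes a positive universal constant that may change between statements. Logarithms are natural. We have not optimized constants.

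## 3 Lower Bound Analysis

The first result concerns the coverage condition under which zero-sum games need only logarithmically many sources.

**Theorem 3.1 (Unilateral coverage).** Let $n,A\ge2$, $H\ge3$, $S\ge6$ and $L^\dagger\ge1$. For every $K$ and every learner, there is an instance with $L=2L^\dagger$ sources that satisfies Assumption 2.1 and has coverage at level $L^\dagger$ almost surely, on which
$$\mathrm{Gap}(\hat\pi;\mathcal G)\ \ge\ c\min\left\{H,\ \sqrt{\frac{H^3\,\big(S+(n-2)\log A\big)}{L^\dagger}}\right\}$$
with probability at least $1/256$. The output $\hat\pi$ may be correlated.

The factor $S$ has a simple cause. In a zero-sum game, all equilibria of a subgame have the same value. In a general-sum game, there can be exponentially many vectors of equilibrium continuation values. The learner must select one that keeps an earlier player inside the covered region, and this requires learning an entire transition distribution. The proof is in Appendix A.

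Better coverage removes this obstacle. It does not remove the next one.

**Theorem 3.2 (Full access).** There is a universal $n_0$ such that the following holds for all $n\ge n_0$, $A\ge2$ and $L\ge1$. Consider any learner with full access that outputs a product policy.

(a) For every $H\ge1$, there is an instance with $S=1$ on which
$$\mathrm{Gap}(\hat\pi;\mathcal G)\ge cH\min\{1,\ n\log A/L\}.$$

(b) For every $H\ge2$, there is an instance with $S=2^n+1$ on which
$$\mathrm{Gap}(\hat\pi;\mathcal G)\ge cH\min\{1,\ Hn\log A/L\}.$$

Both instances satisfy Assumption 2.1, and both bounds hold with probability at least $1-A^{-cn}$.

In the construction, the target encodes a path through $N=A^{\Omega(n)}$ vertices, and every approximate NE points to the end of the path. Each source shows a random half of the arcs, reweighted so that the source is unbiased. After $L$ sources, about $N2^{-L}$ arcs have never appeared. Each missing arc creates a false end that cannot be told apart from the true one. The proof is in Appendix B.

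## 4 The Algorithms

### 4.1 Selecting an Equilibrium under Partial Coverage

The first algorithm keeps one observation from each source at each tuple. These observations are distributed as independent samples from the target.

**Algorithm 1.** Set $\beta=2S+2\log(3nSHA^n/\delta)$.

1. For each $(s,a,h)$, keep the first visit from every dataset that has one. Let $\hat L_h(s,a)$ be their number, $\hat r_h(s,a)$ their mean reward vector, and $\hat{\mathbb P}_h(\cdot|s,a)$ their empirical next-state distribution.
2. Let $\mathcal C$ be the set of games $(\mathbb P',r')$ that satisfy, at every tuple with $\hat L\ge1$,
$$\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P')\le\beta/\hat L,\qquad\|\hat r-r'\|_\infty\le\sqrt{\beta/\hat L}.$$
3. Output a product policy $\hat\pi$ that minimizes $\max_{\mathcal G'\in\mathcal C}\mathrm{Gap}(\hat\pi;\mathcal G')$.

### 4.2 Backward Induction under Full Access

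**Algorithm 2.** Given $\iota$, set $\eta=\sqrt{12\iota/(HL)}$ and $\hat V^i_{H+1}=0$. For $h=H,\dots,1$ and each state $s$, form the stage payoffs
$$Q^i_l(a)=r^i_{h,l}(s,a)+(\mathbb P_{h,l}\hat V^i_{h+1})(s,a),\qquad l\in[L],$$
and apply one of two rules.

- **NE rule.** Let $\hat\pi_h(\cdot|s)$ be an NE of the stage game $\bar Q=\frac1L\sum_lQ_l$. Set $\hat V_h^i(s)=\mathbb E_{a\sim\hat\pi_h(\cdot|s)}\bar Q^i(a)$.
- **CCE rule.** Run exponential weights with a new source in each round:
$$x^i_l(b)\propto\exp\Big(\eta\sum_{l'<l}q^i_{l'}(b)\Big),\qquad q_l^i(b)=\mathbb E_{a_{-i}\sim x_l^{-i}}Q_l^i(b,a_{-i}).$$
Set $\hat\pi_h(\cdot|s)=\frac1L\sum_l x_l^1\times\dots\times x_l^n$ and $\hat V^i_h(s)=\max_b\frac1L\sum_lq_l^i(b)$.

## 5 Performance Analysis

**Theorem 5.1.** Let $\hat L^\dagger=\min_{\mathcal U}\hat L_h(s,a)$. Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 1 returns a product policy with
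$$\mathrm{Gap}(\hat\pi;\mathcal G)\le8\sqrt{H^3\beta/\hat L^\dagger}.$$

Suppose all positive visitation probabilities on $\mathcal U$ are at least $d^{\min}$, and $K\ge\log(LSHA^n/\delta)/d^{\min}$. This is the type of burn-in used by Shi et al. A union bound then gives $\hat L^\dagger\ge L^\dagger$ with probability at least $1-\delta$.

We have $\beta=O(S+n\log A+\log(H/\delta))$. At constant confidence, Theorems 3.1 and 5.1 therefore match up to a universal constant whenever $\log(HA)=O(S+(n-2)\log A)$.

**Theorem 5.2.** Under Assumption 2.1 and full access, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Gap}(\hat\pi;\mathcal G)\le\sqrt{3H^3\iota/L}.$$
Here $\iota=\log(2nSHA^n/\delta)$ for the NE rule, and $\iota=\log(2nSHA/\delta)$ for the CCE rule.

For normal-form games and small constant $\varepsilon$, an NE thus needs $\Theta(n\log A)$ sources, while a CCE needs $O(\log(nA))$. Theorem 3.2(b) is also tight in the horizon when $\varepsilon/H$ is a small constant and $\log H=O(n\log A)$. In that regime the answer is $\Theta(Hn\log A)$.

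Theorem 5.2 carries over to trajectory data. In each source, draw in advance the next state for the first visit to every tuple. The resulting deterministic tables again satisfy Assumption 2.1. The failure probability therefore grows only by the probability that some dataset misses a tuple.

Both theorems are proved in Appendix C.

## 6 Extension to Independent Perturbations

The experiments of Shi et al. perturb different state–action pairs independently. In games with many players, this special case is far easier than the general one.

**Theorem 6.1.** In addition to Assumption 2.1, suppose that for each $(s,h)$ the pairs $(r_{h,l}(s,a),\mathbb P_{h,l}(\cdot|s,a))$ are independent over $a\in\mathcal A$. Let $\iota=\log(2nSHA^n/\delta)$. With full access to a single source, one can find a product policy such that, with probability at least $1-\delta$,
$$\mathrm{Gap}(\hat\pi;\mathcal G)=O\big(H^2\log(n\iota)/n\big).$$

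Ordinary sampling noise is independent across joint actions. Theorems 3.2 and 6.1 therefore separate the two uncertainties that Shi et al. distinguish. In a large normal-form game, one independent sample of every payoff is enough to find an approximate NE, whereas $cn\log A$ complete perturbed sources may not be. The proof is in Appendix D.

## 7 Discussions

**Dependence on accuracy.** For NE under full access, our bounds scale as $n\log A/\varepsilon$ and $n\log A/\varepsilon^2$. We do not determine the rate for small $\varepsilon$. The sharp horizon dependence in Theorem 3.2(b) uses exponentially many states, and the constant $n_0$ is very large.

**Other resources.** The algorithms are designed to settle source diversity. They do not optimize $K$, and those that output an NE are not computationally efficient. The factor $S$ in Theorem 3.1 is proved for Markov policies, and we make no claim about history-dependent ones.

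## 8 Conclusions

Logarithmic source diversity does not extend from zero-sum to general-sum games. Under unilateral coverage, the required number of sources is linear in the numbers of states and players. Full access reduces both dependencies to logarithms for CCE. For NE, the linear dependence on the number of players remains, however much is observed from each source.

## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*.
- Areyan Viqueira, E., Cousins, C., Upfal, E., Greenwald, A. (2019). Learning equilibria of simulation-based games. arXiv:1905.13379.
- Azrieli, Y., Shmaya, E. (2013). Lipschitz games. *Math. Oper. Res.*
- Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *J. ACM*.
- Chen, X., Cheng, Y., Tang, B. (2017). Well-supported vs. approximate Nash equilibria: Query complexity of large games. *ITCS*.
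- Cui, Q., Du, S. S. (2022a). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- Cui, Q., Du, S. S. (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*.
- Domingues, O. D., Ménard, P., Kaufmann, E., Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Fei, Y., Yang, Z., Chen, Y., Wang, Z. (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Goldberg, P. W., Roth, A. (2016). Bounds for the query complexity of approximate equilibria. *ACM Trans. Econ. Comput.*
- Hirsch, M. D., Papadimitriou, C. H., Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
- Jin, C., Krishnamurthy, A., Simchowitz, M., Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
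- Li, G., Chi, Y., Wei, Y., Chen, Y. (2022). Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Shi, C., Xiong, W., Shen, C., Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*. arXiv:2306.08364.
- Zhang, Y., Bai, Y., Jiang, N. (2023). Offline learning in Markov games with general function approximation. *ICML*.
- Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z., Yang, Z. (2022). Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. *ICML*.

## A Proof of Theorem 3.1

### A.1 Construction of hard problem instances

Set $T=\lfloor(H-1)/2\rfloor\ge H/4$, $p=1/(2T)$ and $m=\lfloor(S-4)/2\rfloor\ge S/7$. Let $\Delta\in(0,1/4]$ be chosen later, and put $\tau=\Delta/2=pT\Delta$.

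The states are the *hub* $s_1$, absorbing states *good* and *bad*, a *feeder*, and *leaves* $(j,\omega)\in[m]\times\{\pm1\}$. A leftover state, if any, is absorbing. All rewards not specified below are zero.

- Good pays player 1 a unit reward in each of the last $T$ steps.
- A leaf moves to good if $a_2=0$, and to bad otherwise.
- The feeder moves to a uniformly random state. It cannot be reached from the hub.
- At a step $h\le T$, play exits the hub with probability $p$, whatever the actions, and otherwise stays. After step $T$ the hub is absorbing.

For $h\le T$, the hub rewards depend on a hidden sign $\phi_h\in\{\pm1\}$:
$$r^1_h=\tau\mathbf 1\{a_1\ne0\},\qquad r_h^2=\tau+\tau\phi_h\mathbf 1\{a_1\ne0,\ a_2\ne0\}.$$

The destination of an exit depends on a second hidden parameter $\theta_h$. We use two families.

**Family I.** Here $\theta_h\in\{\pm1\}^m$. If $a_1=0$, an exit leads to $(j,\omega)$ with probability $(1+\Delta\omega\theta_{h,j})/(2m)$. If $a_1\ne0$, this probability is $(1-\Delta\omega\theta_{h,j})/(2m)$.

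**Family II** (for $n\ge3$). Here $\theta_h$ is a joint action of players $3,\dots,n$. An exit leads to good with probability $\frac12+\Delta\mathbf 1\{a_1=0,\ a_{3:n}=\theta_h\}$, and otherwise to bad.

**Sources.** Only the hub transitions at steps $h\le T$ are perturbed. Independently for each $(h,l)$, all joint actions stay at the hub with probability $1-p$. Otherwise they all exit, as follows.

- In Family I, draw $(j,\omega)$ from the exit law for $a_1=0$. Joint actions with $a_1=0$ go to $(j,\omega)$, and the rest go to $(j,-\omega)$.
- In Family II, toss an independent coin for each value $v$ of $a_{3:n}$, with heads probability $\frac12+\Delta\mathbf 1\{v=\theta_h\}$. Joint actions with $a_1=0$ and $a_{3:n}=v$ go to good on heads and to bad on tails. Those with $a_1\neq0$ go to each with probability $1/2$.

Assumption 2.1 holds in both families.

**Datasets.** All initial distributions are uniform. Thanks to the feeder, every state has positive probability at every step in every source. At the hub, player 1 always plays $0$ in the first $L^\dagger$ sources, and player 2 always plays $0$ in the other $L^\dagger$. All other choices are uniform.

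Hub actions with $a_1\ne0$ and $a_2\ne0$ are never observed, so the law of the data does not depend on $\phi$. Every other tuple is covered by at least $L^\dagger$ sources.

### A.2 Converting the goal to estimation

Fix a policy $\pi$. In Family I, let $y_h(j,\omega)$ be the probability that $a_2=0$ at leaf $(j,\omega)$ at step $h+1$. Define
$$\kappa_h=\frac1m\sum_j\theta_{h,j}\big(y_h(j,1)-y_h(j,-1)\big)\ \text{ in Family I},\qquad\kappa_h=\mathbf 1\{a_{3:n}=\theta_h\}\ \text{ in Family II}.$$

Suppose player 1 switches from $0$ to a nonzero action at the hub at step $h$. This earns $\tau$ immediately and loses $pT\Delta\kappa_h=\tau\kappa_h$ later. The net gain is $\tau(1-\kappa_h)\in[0,2\tau]$. Player 2 can gain at most $\tau$ per step, and the other players can gain nothing. Hence every policy has gap at most $T\Delta$.

Let $\pi^*$ play $a_1=a_2=0$ at the hub. In Family I let it use $y_h(j,\omega)=\mathbf 1\{\omega=\theta_{h,j}\}$, and in Family II let it use $a_{3:n}=\theta_h$. Then $\kappa_h=1$, and no unilateral deviation changes the deviator's return. So $\pi^*$ is an NE. No unilateral deviation makes both $a_1$ and $a_2$ nonzero at the hub, so coverage holds at level $L^\dagger$.

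Now draw all $\theta_h$ and $\phi_h$ independently and uniformly, and consider two deviations from the learner's output.

- Player 1 always plays $1$ at the hub. At step $h$ this gains $\tau\mathbf 1\{a_1=0\}(1-\kappa_h)$.
- Player 2 plays $\mathbf 1\{\phi_h=1\}$ at the hub. Since the output is independent of $\phi_h$, this gains $\frac\tau2\mathbf 1\{a_1\ne0\}$ on average over $\phi_h$.

The two gains sum to at least $\tau(1-\kappa_h)/4$. Play is at the hub at step $h\le T$ with probability $(1-p)^{h-1}\ge1/2$. The gap is at least the average of the two total gains, so
$$\mathbb E\,\mathrm{Gap}(\hat\pi;\mathcal G)\ge\frac{\tau}{16}\sum_{h\le T}(1-\mathbb E\kappa_h).\tag{1}$$
The expectation on the right includes the draw $a\sim\hat\pi_h(\cdot|s_1)$.

### A.3 Putting things together

Let $D=m$ in Family I and $D=(n-2)\log A$ in Family II. Choose
$$\Delta=\min\big\{1/4,\ \sqrt{D/(32pL)}\big\}.$$
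The data can be simulated from the source kernels, so it suffices to bound the information in those kernels.

In Family I, flipping $\theta_{h,j}$ changes the joint law of the kernels by a KL divergence of
$$\frac{Lp}{m}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3Lp\Delta^2}{m}\le\frac12 .$$
By Pinsker's inequality the total variation distance is at most $1/2$. Thus $\mathbb E[\theta_{h,j}Y]\le1/2$ for every statistic $Y\in[-1,1]$, and $\mathbb E\kappa_h\le1/2$.

In Family II, compare with the law in which all coins are fair. This bounds the mutual information between $\theta_h$ and the kernels by $4Lp\Delta^2\le D/8$. Fano's inequality gives $\mathrm{kl}(\mathbb E\kappa_h\,\|\,e^{-D})\le D/8$, where $\mathrm{kl}$ is the binary divergence. On the other hand, $\mathrm{kl}(3/4\,\|\,e^{-D})\ge D/6$. For $e^D=2$ this is a direct calculation, and for $e^D\ge3$ it follows from $\mathrm{kl}(3/4\,\|\,e^{-D})\ge\frac34D-0.57$. Hence $\mathbb E\kappa_h\le3/4$.

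In both families, (1) gives $\mathbb E\,\mathrm{Gap}\ge T\Delta/128$. Since the gap never exceeds $T\Delta$, it is at least $T\Delta/256$ with probability at least $1/256$. The same then holds for some fixed $(\theta,\phi)$. Taking the family with the larger $D$ proves the theorem. ∎

## B Proof of Theorem 3.2

### B.1 Construction of a map with a hidden fixed point

Let $M$ be a universal constant, fixed in Lemma B.3, and let $d=\lfloor n/M\rfloor$. Let $\mathcal X$ be the set of $d$-tuples $x=(x_1,\dots,x_d)$ of distributions on $\{0,\dots,A-1\}$. We use the inner product $\langle x,y\rangle=\frac1d\sum_{k,b}x_k(b)y_k(b)$ and its norm.

Let $o\in\mathcal X$ be the tuple of uniform distributions, and let $\varrho=1-1/A\ge1/2$. Then $\|x-o\|^2\le\varrho$ on $\mathcal X$. Equality holds for *words*, meaning tuples of point masses.

**Lemma B.1.** If $d$ exceeds a universal constant, there are words $\chi_0,\dots,\chi_N$ with $N\ge A^{cd}$ such that the vectors $\psi_v=\chi_v-o$ satisfy $|\langle\psi_u,\psi_v\rangle|\le\varrho/100$ for all $u\ne v$.

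*Proof.* For two independent uniform words, $\langle\psi_u,\psi_v\rangle$ is their fraction of agreements minus $1/A$. By Hoeffding's inequality, its absolute value exceeds $1/200$ with probability at most $2e^{-d/20000}$. When $A\ge2^{400}$, this probability is also at most $2^dA^{-d/200}\le A^{-d/400}$. So for every $A$ it is at most $2A^{-c'd}$, with $c'>0$ universal. A union bound over pairs finishes the proof. ∎

Define the overlaps
$$m_v(x)=\frac2\varrho\langle x-o,\psi_v\rangle.$$
Each is $3$-Lipschitz. Call $v$ *active* at $x$ if $m_v(x)>0.55$. If $k\ge1$ vertices are active, Cauchy–Schwarz gives $0.275\,k\le\sqrt{k+k^2/100}$. Hence **at most 15 vertices are active**.

Next define the following functions of $x$:
$$z_v=(m_v-0.55)_+,\qquad Z=\sum_vz_v,\qquad w_v=\frac{z_v}{\max\{Z,\,0.05\}},\qquad W=\sum_vw_v.$$
Let $t$ be $60Z-5$ clipped to $[-2,1]$. Thus $t=-2$ when $Z\le0.05$, and $t=1$ when $Z\ge0.1$.

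The hidden parameter is an ordering $\sigma=(v_0,\dots,v_N)$ of $\{0,\dots,N\}$ with $v_0=0$ and $v_1=1$. Let $e_j\in\mathbb R^{N+1}$ be the unit vector of $v_j$, with $e_j=0$ for $j>N$. For integers $j$, set $B_j=e_j+e_{j+1}$ if $j\ge0$ and $B_j=B_0$ if $j<0$. Extend $B$ to real indices by linear interpolation. Finally, let
$$\gamma(x)=(1-W)B_0+\sum_{j=0}^Nw_{v_j}B_{j+t},\qquad F(x)=o+\frac12\sum_v\gamma_v(x)\psi_v.\tag{2}$$

In words, strong activity moves forward along the path, weak activity moves backward, and unassigned weight returns to the start. Since $\gamma\ge0$ and $\|\gamma\|_1\le2$, the map $F$ sends $\mathcal X$ into itself.

The vector $z(x)$ has at most 15 nonzero entries, so $\|z(x)-z(y)\|_1\le90\|x-y\|$. With respect to $\|z\|_1$-distance, $w$ is $40$-Lipschitz in $\ell_1$ and $t$ is $60$-Lipschitz. Also, $B$ has $\ell_1$ norm at most $2$ and is $2$-Lipschitz in its index. Therefore every entry of $F$ is $\Lambda$-Lipschitz, for a universal constant $\Lambda$ that does not depend on $M$.

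**Lemma B.2.** If $\|F(x)-x\|\le0.01$, then $v_{N-1}$ or $v_N$ is active at $x$.

*Proof.* Lemma B.1 gives $|m_v(F(x))-\gamma_v(x)|\le0.02$. Hence $|m_v(x)-\gamma_v(x)|\le0.05$ for all $v$. In particular, every active vertex has $\gamma_v>1/2$.

Suppose all active indices are at most $N-2$. Then $\gamma$ is a convex combination of $B_0,\dots,B_{N-1}$. Two vertices that are not consecutive never lie in the same $B_k$, so they cannot both have $\gamma_v>1/2$. The active set is therefore contained in a pair of consecutive vertices.

*Case 1: $Z\le0.05$.* Here $t=-2$. If the largest active index is some $j\ge2$, then $\gamma$ combines only $B_0,\dots,B_{j-2}$. So $\gamma_{v_j}=0$, a contradiction. Otherwise no index above $1$ is active, and $\gamma=B_0$. Then $m_{v_0}\ge0.95$ and $Z\ge0.4$, again a contradiction.

*Case 2: $Z>0.05$.* Here $W=1$, so $\gamma=wB_{j+t}+(1-w)B_{j+1+t}$ for some $j$ and some $w\in[0,1]$. Write $j+t=k+\alpha$ with $k$ an integer and $\alpha\in[0,1)$. Then $\gamma$ is a convex combination of $B_k,B_{k+1},B_{k+2}$, with outer coefficients $w(1-\alpha)$ and $(1-w)\alpha$.

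The product of the outer coefficients is at most $1/16$, so one of them is at most $1/4$. Discard that term. The remaining terms with positive coefficients share a vertex, and that vertex has $\gamma_v\ge3/4$. Thus $Z\ge0.15$ and $t=1$.

Now let $j$ be the smallest active index. Since $t=1$ and $W=1$, the vector $\gamma$ combines only terms $B_k$ with $k\ge j+1$. So $\gamma_{v_j}=0$, a contradiction. ∎

### B.2 Construction of the target game

Form $d$ groups of $M$ players, and give any remaining players the constant payoff $1/2$. For a joint action $a$, let $X(a)\in\mathcal X$ list the empirical action distributions of the groups. Write $\Phi(x)=F(x)-x$. Player $i$ in group $k$ receives
$$u_i^\sigma(a)=\frac12+\frac1{10}\,\Phi(X(a))_k(a_i).\tag{3}$$
For a product distribution $\pi$, let $\mathrm{reg}^\sigma(\pi)$ be the average, over all $n$ players, of the best deviation gain in this game.

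**Lemma B.3.** There are universal constants $M$ and $\varepsilon_0>0$ with the following property. If $\mathrm{reg}^\sigma(\pi)\le\varepsilon_0$, then $v_{N-1}$ or $v_N$ is active at $\bar x=\mathbb E_\pi X(a)$.

*Proof.* The players act independently, so $\mathbb E\|X(a)-\bar x\|^2\le1/M$. Changing one action moves $X$ by at most $\sqrt2/M$ in norm and by at most $1/M$ in each entry. For player $i$ in group $k$ and any action $b$, it follows that
$$\big|\mathbb E\,\Phi(X(b,a_{-i}))_k(b)-\Phi(\bar x)_k(b)\big|\le\zeta:=\frac{3\Lambda}{\sqrt M}+\frac1M .$$
Fix $M$ so that $\zeta\le10^{-4}/4$.

By deviating to the mixed action $F(\bar x)_k$, player $i$ gains at least
$$\frac1{10}\Big(\sum_b\big(F(\bar x)_k(b)-\pi_i(b)\big)\,\Phi(\bar x)_k(b)-2\zeta\Big).$$
The average of this expression over the grouped players is $(\|\Phi(\bar x)\|^2-2\zeta)/10$. At least half of all players are grouped, so
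$$\|\Phi(\bar x)\|^2\le20\,\mathrm{reg}^\sigma(\pi)+2\zeta.$$
Take $\varepsilon_0=10^{-4}/40$ and apply Lemma B.2. ∎

### B.3 Construction of the source generation distribution

Expanding (2) gives
$$\gamma(x)=(1-W)B_0+\sum_{j=0}^N\sum_{\ell=-2}^2\omega_{v_j,\ell}(x)\,e_{j+\ell},$$
where $\omega_{v,\ell}\ge0$, $\sum_\ell\omega_{v,\ell}=2w_v$, and terms with $j+\ell<0$ are absent. The functions $\omega_{v,\ell}$ do not depend on $\sigma$. Indeed, the convention for negative indices affects only $v_0$ and $v_1$, and these are fixed.

Keep each arc $v_j\to v_{j+1}$ independently with probability $1/2$. Define $\tilde\gamma$ by multiplying term $(j,\ell)$ by $2^{|\ell|}$ if all $|\ell|$ arcs between $v_j$ and $v_{j+\ell}$ are kept, and by $0$ otherwise. Terms with $j+\ell>N$ remain zero. Substituting $\tilde\gamma$ for $\gamma$ in $F$ and in (3) gives a *random copy* $\tilde u$ with three properties.

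- It is unbiased: $\mathbb E\tilde u=u^\sigma$, because the payoffs are affine in $\gamma$.
- It takes values in $[0,1]$. Indeed $\|\tilde\gamma\|_1\le8$, so the entries of the modified $\Phi$ lie in $[-5,5]$.
- It is determined by the set of kept arcs, with no further knowledge of $\sigma$.

**Lemma B.4.** Let $\sigma$ be uniform. Let $\pi$ be a product distribution computed from the arc sets of $J\ge0$ independent copies and from independent randomness. Then
$$\Pr\big[\mathrm{reg}^\sigma(\pi)\le\varepsilon_0\big]\le31\cdot2^J/N.$$

*Proof.* Let $R$ count the arcs other than $v_0\to v_1$ that appear in no copy. Then $R\sim\mathrm{Bin}(N-1,2^{-J})$. The observed arcs, together with the known arc $v_0\to v_1$, split the vertices into $R+1$ directed paths.

Every ordering consistent with the observed arcs gives the data the same likelihood, namely $2^{-NJ}$. So, given the data, the path containing $v_0$ comes first and the other $R$ paths are in uniformly random order.

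A vertex can be $v_{N-1}$ or $v_N$ only if its path is one of the last two. For $R\ge2$ this has conditional probability at most $2/R$. The active set at $\bar x$ is determined by $\pi$ and has at most 15 vertices. By Lemma B.3, the conditional probability of success is at most $\min\{1,30/R\}\le31/(R+1)$. Finally, the binomial law gives $\mathbb E[1/(R+1)]\le2^J/N$. ∎

### B.4 Putting things together

Draw independent uniform orderings $\sigma_1,\dots,\sigma_T$. Declare each pair $(h,l)$ with $h\le T$ *informative* with probability $p$, independently. Give each informative pair a fresh copy $\tilde u$ of $u^{\sigma_h}$. The target is defined as the mean of the resulting sources, so Assumption 2.1 holds.

**Part (a).** Take $T=H$ and $p=\min\{1,\log N/(2L)\}$. There is one state. The reward table is $\tilde u$ at informative pairs and zero at the others. Put $\lambda_h=p$.

**Part (b).** Take $T=\lfloor H/2\rfloor$ and $p=\min\{1/(2T),\log N/(2L)\}$. The states are $s_1$, which pays nothing, and absorbing states $y\in\{0,1\}^n$. State $y$ pays $y_i$ to player $i$ in each of the last $T$ steps. At an informative pair, joint action $a$ leads from $s_1$ to a state $y$ with independent coordinates $y_i\sim\mathrm{Bernoulli}(\tilde u_i(a))$. At all other pairs, play stays at $s_1$. Put $\lambda_h=Tp(1-p)^{h-1}\ge Tp/2$.

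In both targets, $V_i^\pi=\sum_{h\le T}\lambda_h\,\mathbb E_{a\sim\pi_h(\cdot|s_1)}u_i^{\sigma_h}(a)$. A deviator can optimize each step separately, so
$$\mathrm{Gap}(\hat\pi;\mathcal G)\ge\sum_{h\le T}\lambda_h\,\mathrm{reg}^{\sigma_h}\big(\hat\pi_h(\cdot|s_1)\big).\tag{4}$$

Fix $h$. The number $J$ of informative sources at this step satisfies $\mathbb E2^J=(1+p)^L\le\sqrt N$. The other steps are independent of $\sigma_h$ and its copies. By Lemma B.4, step $h$ has regret at most $\varepsilon_0$ with probability at most $31/\sqrt N$.

By Markov's inequality, with probability at least $1-62/\sqrt N$, at least half of the steps have regret above $\varepsilon_0$. On this event, (4) is at least $\varepsilon_0Hp/2$ in part (a) and at least $\varepsilon_0T^2p/4$ in part (b). Some fixed choice of orderings attains at least this probability. Since $\log N\ge cn\log A$ and $n\ge n_0$, the theorem follows. ∎

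## C Proofs of Theorems 5.1 and 5.2

### C.1 Core Lemmas

**Lemma C.1** (Agrawal, 2020). Let $\hat P$ be the empirical distribution of $k$ independent samples from a distribution $P$ on $S$ points. For $0\le t<k$,
$$\mathbb E\exp\big(t\,\mathrm{KL}(\hat P\|P)\big)\le(1-t/k)^{-(S-1)}.$$

For the next lemma, fix $\hat\pi$ and functions $\hat V_h^i$ with $\hat V^i_{H+1}=0$. Given $(i,h,s,a)$, draw a fresh pair $(r',\mathbb P')\sim g_h$ and then $s'\sim\mathbb P'(\cdot|s,a)$. Define
$$\Psi_\pm(a)=\mathbb E\exp\big(\pm\eta\,[\,r'^{\,i}(s,a)+\hat V^i_{h+1}(s')\,]\big).$$

**Lemma C.2.** Let $\eta=\sqrt{12\iota/(HL)}$. Suppose that for all $(i,h,s)$ and all actions $b$, with $a\sim\hat\pi_h(\cdot|s)$,
$$e^{\eta\hat V_h^i(s)}\le e^{2\iota/L}\,\mathbb E_a\Psi_+(a),\qquad e^{-\eta\hat V_h^i(s)}\le e^{\iota/L}\,\mathbb E_a\Psi_-(b,a_{-i}).\tag{5}$$
Then $\mathrm{Gap}(\hat\pi;\mathcal G)\le\sqrt{3H^3\iota/L}$.

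*Proof.* Run an episode that uses a fresh draw from $g_h$ at each step. Under any policy, player $i$'s return $Y$ lies in $[0,H]$, and its mean is the value of that policy in the target. Let $\pi'$ be a deviation of player $i$. Backward induction on (5) gives
$$e^{\eta\hat V_1^i(s_1)}\le e^{2H\iota/L}\,\mathbb E^{\hat\pi}e^{\eta Y},\qquad e^{-\eta\hat V^i_1(s_1)}\le e^{H\iota/L}\,\mathbb E^{\pi'}e^{-\eta Y}.$$
Multiply the two inequalities and apply Hoeffding's lemma to each expectation. This yields
$$V_i^{\pi'}-V_i^{\hat\pi}\le\frac{\eta H^2}4+\frac{3H\iota}{\eta L}=\sqrt{3H^3\iota/L}.\qquad∎$$

### C.2 Proof of Theorem 5.1

**Step 1: the target lies in $\mathcal C$.** Fix $(s,a,h)$, and condition on all trajectories up to and including their actions at step $h$. This determines which visits are kept, and it is independent of the step-$h$ components of the sources. The kept visits come from distinct sources. They are therefore independent, with mean reward $r_h(s,a)$ and next-state law $\mathbb P_h(\cdot|s,a)$.

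By Lemma C.1 with $t=\hat L/2$, the transition constraint fails with probability at most $2^Se^{-\beta/2}$. By Hoeffding's inequality, the reward constraint fails with probability at most $2ne^{-2\beta}$. A union bound over the $SHA^n$ tuples gives $\mathcal G\in\mathcal C$ with probability at least $1-\delta$.

**Step 2: $\pi^*$ is nearly an equilibrium throughout $\mathcal C$.** Put $\epsilon=\beta/\hat L^\dagger$. We may assume $\epsilon\le1/2$, since otherwise the claim is trivial. Let $\mathcal G'\in\mathcal C$. Recall that $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$. By the triangle inequality, at each tuple of $\mathcal U$,
$$\sum_{s'}\sqrt{\mathbb P_h(s'|s,a)\,\mathbb P'_h(s'|s,a)}\ge1-2\epsilon,\qquad\|r_h(s,a)-r'_h(s,a)\|_\infty\le2\sqrt\epsilon .$$

Consider $\pi^*$ or any unilateral deviation from it. In $\mathcal G$ it visits only tuples of $\mathcal U$. Summing out one step at a time shows that its trajectory laws in $\mathcal G$ and $\mathcal G'$ have Hellinger affinity at least $(1-2\epsilon)^H\ge1-2H\epsilon$. Their total variation distance is therefore at most $2\sqrt{H\epsilon}$.

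Replace the rewards first, under the trajectory law of $\mathcal G$, and then replace the law. Each player's value changes by at most $2H\sqrt\epsilon+2H\sqrt{H\epsilon}\le4\sqrt{H^3\epsilon}$. Hence $\mathrm{Gap}(\pi^*;\mathcal G')\le8\sqrt{H^3\epsilon}$.

**Step 3: completing the proof.** By Step 1 and the choice of $\hat\pi$,
$$\mathrm{Gap}(\hat\pi;\mathcal G)\le\max_{\mathcal G'\in\mathcal C}\mathrm{Gap}(\hat\pi;\mathcal G')\le\max_{\mathcal G'\in\mathcal C}\mathrm{Gap}(\pi^*;\mathcal G')\le8\sqrt{H^3\epsilon}.\qquad∎$$

### C.3 Proof of Theorem 5.2

It suffices to verify (5). Fix $(i,h,s)$ and condition on the source components at steps after $h$. This fixes $\hat V_{h+1}$ and leaves $Q_1,\dots,Q_L$ i.i.d. Jensen's inequality gives $\mathbb Ee^{\pm\eta Q^i_l(a)}\le\Psi_\pm(a)$.

Let $U_l>0$ be any bounded function of $Q_1,\dots,Q_l$, and let $\mathbb E_{l-1}$ denote expectation given $Q_1,\dots,Q_{l-1}$. The product $\prod_l(U_l/\mathbb E_{l-1}U_l)$ has mean one. By Markov's inequality and the AM–GM inequality, with probability at least $1-e^{-\iota}$,
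$$\Big(\prod_lU_l\Big)^{1/L}\le e^{\iota/L}\cdot\frac1L\sum_l\mathbb E_{l-1}U_l.\tag{6}$$

**NE rule.** Apply (6) to $U_l=e^{\pm\eta Q_l^i(a)}$ for each joint action $a$. This gives $e^{\pm\eta\bar Q^i(a)}\le e^{\iota/L}\Psi_\pm(a)$. The stage equilibrium satisfies
$$\hat V_h^i(s)=\mathbb E_a\bar Q^i(a)\ge\mathbb E_a\bar Q^i(b,a_{-i}).$$
Jensen's inequality over $a$ now gives (5). In total we have used $2nSHA^n$ events.

**CCE rule.** Take $U_l=\sum_bx_l^i(b)e^{\eta q_l^i(b)}$. The product telescopes:
$$\prod_lU_l=\frac1A\sum_b\exp\Big(\eta\sum_lq^i_l(b)\Big)\ge\frac1A\,e^{\eta L\hat V_h^i(s)}.$$
The strategies $x_l$ depend only on earlier sources, so Jensen's inequality gives $\mathbb E_{l-1}U_l\le\mathbb E_{a\sim x_l}\Psi_+(a)$. Since $\log A\le\iota$, inequality (6) yields the first part of (5).

For the second part, take $U_l=e^{-\eta q_l^i(b)}$. Then $\prod_lU_l\ge e^{-\eta L\hat V_h^i(s)}$ and $\mathbb E_{l-1}U_l\le\mathbb E_{a\sim x_l}\Psi_-(b,a_{-i})$, so (6) applies again. In total we have used $nSH(A+1)\le2nSHA$ events.

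For either rule, a union bound and Lemma C.2 complete the proof. ∎

## D Proof of Theorem 6.1

Fix $\nu\in(0,1]$. Say that a player *trembles* if its chosen action is replaced by a uniform one with probability $\nu$, independently of the other players.

Run backward induction on the single source, with stage payoffs $Q^i=Q^i_1\in[0,H]$ as in Algorithm 2. At each $(s,h)$, take an NE of the stage game in which every player trembles. Let $\hat\pi_h(\cdot|s)$ be the resulting product law of the executed actions, and set $\hat V^i_h(s)=\mathbb E_{a\sim\hat\pi_h(\cdot|s)}Q^i(a)$. A deviation to any action, without trembling, gains at most $\nu H$ in this stage game.

For a player $i$ and a joint action $a$, let $\mu_{i,a}$ be the law obtained from $a$ when everyone except $i$ trembles. Its largest atom is at most $(1-\nu/2)^{n-1}$, so $\sum_{a'}\mu_{i,a}(a')^2\le e^{-\nu(n-1)/2}$.

Given the later steps, the entries $Q^i(a')$ are independent, with means $(r^i_h+\mathbb P_h\hat V^i_{h+1})(s,a')$. Apply Hoeffding's inequality and a union bound over $(i,h,s,a)$. With probability at least $1-\delta$, every $\mu_{i,a}$-average of $Q^i$ is within
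$$\Gamma=H\sqrt{\iota/2}\;e^{-\nu(n-1)/4}$$
of its mean.

Both $\hat\pi_h(\cdot|s)$ and each of player $i$'s deviations from it are mixtures of the laws $\mu_{i,a}$. The same error bound therefore applies to them. Backward induction gives, for every deviation $\pi'$ of player $i$,
$$V_i^{\hat\pi}\ge\hat V_1^i(s_1)-H\Gamma,\qquad V_i^{\pi'}\le\hat V_1^i(s_1)+H(\Gamma+\nu H).$$
Hence
$$\mathrm{Gap}(\hat\pi;\mathcal G)\le H^2\big(\nu+\sqrt{2\iota}\,e^{-\nu(n-1)/4}\big).$$
Choose $\nu=\frac4{n-1}\log(n\sqrt{2\iota})$. If this value exceeds one, the claimed bound holds trivially. ∎
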